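Claude

*Autonomous unpublished manuscript*

Research article

# Sharp rates for the rescaled pure greedy algorithm without search under non-iid sampling

**Abstract:** We remove the search from the rescaled pure greedy algorithm and take the atoms in the order in which a β-mixing sequence with drifting marginals delivers them. Let $\beta(l)=O(l^{-\gamma})$, let the target be a mixture of atoms with a density in $L^p$, and let $1/p+1/q=1$. The worst-case error after $n$ samples has order $n^{-\min\{1/2,\,\gamma/(q(\gamma+2))\}}$, whereas the minimax order is $n^{-\min\{1/2,\,\gamma/(q(\gamma+1))\}}$. The loss comes from slowly turning atoms, which drag the residual along without shortening it. Skipping samples with independent gaps of finite variance does not change the exponent, and for $p>2$ no periodic thinning removes the loss. Gaps with tail $l^{-b}$, $1<b<2$, replace $\gamma+2$ by $\gamma+b$. A single gap law, which discards an arbitrarily small fraction of the sample, attains the minimax exponent for all $\gamma$ and $p$. At the critical parameter values the orders are determined up to logarithms.

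**Keywords:** rescaled pure greedy algorithm; Kaczmarz method; β-mixing; drift error; heavy-tailed skipping; minimax rate

## 1. Introduction and assumptions

Greedy learning builds an estimator by adding one element of a dictionary at a time [1]. The rescaled pure greedy algorithm (RPGA) of Petrova [2] is one of the cheapest such methods with the optimal approximation order. Guo and Cai [3] applied it to the dictionary generated by a β-mixing sample of size $n$ with drifting marginals. Their algorithm makes at least $n$ steps, and every step searches all $n$ atoms. We ask whether this search is needed, or whether rescaling alone suffices when the atoms are used as they arrive.

We begin with the setting. Let $(X,d)$ be a compact metric space with a Borel probability measure $\rho_X$, and let $\mathcal H$ be a real separable Hilbert space. Each $x\in X$ carries a unit vector $\varphi_x\in\mathcal H$, called an atom. We assume that, for some $0<s\le1$ and $C_K\ge2$,

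$$\|\varphi_x-\varphi_{x'}\|\le C_K\,d(x,x')^s,\qquad x,x'\in X.\tag{1.1}$$

The indefinite kernels of [3] fit this description with $\mathcal H=L^2_{\rho_X}$ and $\varphi_x=K_x/\|K_x\|_{\rho_X}$. A second example is the reproducing kernel Hilbert space of a Mercer kernel with $K(x,x)=1$, where $\varphi_x=K_x$.

Given a target $f\in\mathcal H$, an approximant $f_{k-1}$ and an atom $\varphi_k$, one step of the RPGA computes

$$\lambda_k=\langle f-f_{k-1},\varphi_k\rangle,\qquad \hat f_k=f_{k-1}+\lambda_k\varphi_k,\qquad s_k=\frac{\langle f,\hat f_k\rangle}{\|\hat f_k\|^2},\qquad f_k=s_k\hat f_k,\tag{1.2}$$

with $f_k=0$ if $\hat f_k=0$. In [2, 3] the atom is chosen to maximize $|\lambda_k|$. We read it from the sample instead, possibly after skipping some points.

---

**Algorithm 1** RPGA without search

**Input:** A sequence $x_1,x_2,\dots$ in $X$, and the law of a positive integer-valued random variable $G$ with $\mathbb EG<\infty$.

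**Step 1. Schedule:** Draw independent copies $G_1,G_2,\dots$ of $G$, independently of the sample. Put $\tau_1=1$ and $\tau_{k+1}=\tau_k+G_k$.

**Step 2. Computation:** Put $f_0=0$. For $k=1,2,\dots$ apply (1.2) with $\varphi_k=\varphi_{x_{\tau_k}}$.

**Output at time $n$:** $F_n=f_{N(n)}$, where $N(n)=\max\{k:\tau_k\le n\}$.

---

The choice $G\equiv1$ uses every point, and $G\equiv T$ is periodic thinning. The algorithm sees $f$ only through the numbers $y_i=\langle f,\varphi_{x_i}\rangle$, because $\langle f,\hat f_k\rangle=\|f_{k-1}\|^2+\lambda_ky_{\tau_k}$. In the Mercer case $y_i=f(x_i)$, so Algorithm 1 learns $f$ in one pass from exact values, and its error in $\mathcal H$ dominates its uniform error. Additive label noise is not treated in this paper.

Without the factor $s_k$, the iteration is the Kaczmarz method. Kwapień and Mycielski [4] proved its convergence for i.i.d. atoms. Berthier, Bach and Gaillard [5] showed that its rate is limited by the regularity of the atoms, however regular the target may be. Griebel and Oswald [6] used prescribed relaxation factors and obtained the order $n^{-1/2}$ for i.i.d. atoms and targets with a square integrable density; see [7] for noisy data.

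Online kernel learning with drifting or mixing samples is studied in [8, 9]. Agarwal and Duchi [10] treat mixing data by comparing an iterate with a later one, a device that we also use. Periodic thinning is the usual remedy for dependence [11, 12], and Bresler et al. [11] show that it is nearly optimal for worst-case chains with a given mixing time. They also show that slowly moving features retard stochastic gradient descent, and that replaying stored data helps. Multiscale replay appears in [13], and random batch lengths on all dyadic scales in [14]. Our main lower bound uses the classical fact that slowly turning projections transport a vector with little loss of norm [15, 16].

To our knowledge, the exact order of such a one-pass method under polynomial mixing has not been determined before, nor has its dependence on the tail of the gaps. We use the sampling assumptions of [3].

**Definition 1.** *Let $\sigma_i^j$ be the σ-algebra generated by $x_i,\dots,x_j$. The β-mixing coefficients of the sample are*

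$$\beta(l)=\sup_{j\ge1}\mathbb E\sup_{A\in\sigma_{j+l}^\infty}|P(A\mid\sigma_1^j)-P(A)|.$$

*The sample is polynomially β-mixing if, for some $\beta_0,\gamma>0$,*

$$\beta(l)\le\beta_0l^{-\gamma},\qquad l\ge1.\tag{1.3}$$

**Definition 2.** *Let $\rho_X^{(i)}$ be the law of $x_i$, and let $|g|_{C^s}$ denote the Hölder seminorm of order $s$. The marginals converge exponentially if, for some $C_0\ge0$ and $0<\alpha<1$,*

$$\Big|\int_Xg\,d\rho_X^{(i)}-\int_Xg\,d\rho_X\Big|\le C_0\alpha^i\big(\|g\|_\infty+|g|_{C^s}\big),\qquad g\in C^s(X),\ i\ge1.\tag{1.4}$$

Throughout the paper $1<p\le\infty$ and $1/p+1/q=1$, so that $1\le q<\infty$.

**Definition 3.** *The space $\mathcal H_p$ consists of the vectors $h=\int_Xa(x)\varphi_x\,d\rho_X(x)$ with $a\in L^p_{\rho_X}$. The norm $\|h\|_{\mathcal H_p}$ is the infimum of $\|a\|_{L^p_{\rho_X}}$ over all such representations.*

Note that $\|h\|\le\|h\|_{\mathcal H_p}$. In the Mercer case, $\mathcal H_2$ is the range of the integral operator of $K$.

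**Definition 4.** *Fix $p,\gamma,\beta_0,s,C_K,C_0,\alpha$. Let $\mathscr P$ be the class of all problems (spaces, atoms, sample and target) that satisfy (1.1), (1.3), (1.4) and $\|f\|_{\mathcal H_p}\le1$. Put*

$$\mathcal R_n(G)=\sup_{\mathscr P}\mathbb E\|f-F_n\|,\qquad \mathcal R_n^*=\inf_{\widetilde F}\sup_{\mathscr P}\mathbb E\|f-\widetilde F\|.$$

*The infimum is over all, possibly randomized, estimators based on $(x_i,y_i)_{i\le n}$. They may use everything about the problem except $f$.*

The letters $c,C$ denote positive constants that do not depend on $n$ or on the problem in $\mathscr P$.

Section 2 gives the error decomposition and the results. Sections 3 and 4 bound the terms of the decomposition, Section 5 constructs the examples for the lower bounds, and Section 6 completes the proofs.

## 2. Error decomposition and main results

Write $r_k=f-f_k$ and $R_k=\|r_k\|$. Since $f_k$ is the orthogonal projection of $f$ onto the span of $\hat f_k$,

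$$\langle r_k,f_k\rangle=0,\qquad \langle r_k,f\rangle=R_k^2.\tag{2.1}$$

Fix $h\in\mathcal H_p$ and a number $\delta>\|f-h\|$. Put $v_k=r_k/R_k$ if $R_k>\delta$, and $v_k=0$ otherwise. If $R_k>\delta$, then $R_k=\langle v_k,f\rangle\le\|f-h\|+\langle v_k,h\rangle$. Hölder's inequality therefore gives, in both cases,

$$R_k\le\delta+\|h\|_{\mathcal H_p}\Big(\int_X|\langle v_k,\varphi_x\rangle|^q\,d\rho_X(x)\Big)^{1/q}.\tag{2.2}$$

It remains to bound the measure of the sets $A_k(t)=\{x\in X:|\langle v_k,\varphi_x\rangle|>t\}$ for $0<t\le1$. We test them against the point used $l$ steps later. With $j=\tau_{k+l}$,

$$\rho_X(A_k(2t))=\mathcal P_{k,l}(t)+\mathcal S_{k,l}(t)+\mathcal I_{k,l}(t),\tag{2.3}$$

where

$$\begin{aligned}
\mathcal P_{k,l}(t)&=\rho_X(A_k(2t))-\rho_X^{(j)}(A_k(t)),\\
\mathcal S_{k,l}(t)&=\rho_X^{(j)}(A_k(t))-\mathbf 1\{x_j\in A_k(t)\},\\
\mathcal I_{k,l}(t)&=\mathbf 1\{x_j\in A_k(t)\}.
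\end{aligned}$$

We call these terms the drift error, the sample error and the iteration error. Their combined size is described by

$$\Lambda(l)=\min\Big\{l^2,\frac1{P(G\ge l)}\Big\},\qquad W(w)=\min\Big\{1,\ \inf_{l\ge1}\big[\Lambda(l)w+\beta(l)\big]\Big\},$$

$$\omega(u)=\Big(\int_0^1q\,t^{q-1}\,W(u/t^2)\,dt\Big)^{1/q}.\tag{2.4}$$

The first result holds for every target, every mixing rate and every gap law with finite mean.

**Theorem 1.** *Assume (1.1) and (1.4). For all $f\in\mathcal H$, $h\in\mathcal H_p$ and $n\ge1$,*

$$\mathbb E\|f-F_n\|\le\|f-h\|+C\,(\mathbb EG)\,\|h\|_{\mathcal H_p}\,\omega(1/n),\tag{2.5}$$

*where $C$ depends only on $C_K$, $C_0$ and $\alpha$.*

Here $h$ may be built from all atoms, although the algorithm sees only those in the sample. For polynomial mixing we put

$$\theta(b)=\min\Big\{\frac12,\ \frac{\gamma}{q(\gamma+b)}\Big\}.$$

**Theorem 2.** *Fix a gap law satisfying one of the following conditions.*

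*(i) $\mathbb EG^2<\infty$, for example $G\equiv1$. In this case put $b=2$.*

*(ii) $c\,l^{-b}\le P(G\ge l)\le C\,l^{-b}$ for all $l\ge1$, where $1<b<2$.*

*If $q\ne2\gamma/(\gamma+b)$, then*

$$c\,n^{-\theta(b)}\le\mathcal R_n(G)\le C\,n^{-\theta(b)}.\tag{2.6}$$

*If $q=2\gamma/(\gamma+b)$, the same holds with an extra factor $\log^{1/q}(en)$ on the right.*

**Theorem 3.** *We have $\mathcal R_n^*\ge c\,n^{-\theta(1)}$. For $0<\varepsilon\le1$, let $G^\varepsilon$ have the law*

$$P(G^\varepsilon\ge l)=\frac{\varepsilon}{l\log^2(el)},\qquad l\ge2.\tag{2.7}$$

*Then $\mathbb EG^\varepsilon\le1+\varepsilon$, and the following bounds hold.*

*(i) If $q<2\gamma/(\gamma+1)$, then $\mathcal R_n(G^\varepsilon)\le C\,n^{-1/2}$.*

*(ii) For all $q$ and $\gamma$, $\mathcal R_n(G^\varepsilon)\le C\,n^{-\theta(1)}\log^{3/q}(en)$.*

*(iii) If $q>2\gamma/(\gamma+1)$, some gap law depending on $n,\gamma,q$ gives $\mathcal R_n(G)\le C\,n^{-\theta(1)}$.*

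*In particular, $\mathcal R_n^*$ has exact order $n^{-\theta(1)}$ whenever $q\neq2\gamma/(\gamma+1)$.*

**Theorem 4.** *Let $2\gamma/(\gamma+2)<q<2$. Then*

$$\inf_{T\ge1}\mathcal R_n(G\equiv T)\ge c\,n^{-\theta'},\qquad \theta'=\frac{2\gamma}{q(\gamma+2)+2\gamma}<\theta(1).\tag{2.8}$$

Thus random skipping can replace the search. The RPGA with full search, and even the orthogonal projection onto all $n$ atoms, are among the estimators in $\mathcal R_n^*$. The law (2.7) matches their best possible exponent without knowing $\gamma$ or $p$, and in the long run it discards at most a fraction $\varepsilon$ of the points.

For bounded densities, the algorithm that uses every point keeps the i.i.d. order $n^{-1/2}$ for $\gamma>2$ and loses it for $\gamma<2$. The law (2.7) moves this threshold to $\gamma=1$, which is optimal. For example, $p=\infty$ and $\gamma=3/2$ give the following worst-case errors.

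| Schedule | Error |
|---|---|
| Every point used | order $n^{-3/7}$ |
| Best periodic thinning | at least $c\,n^{-6/13}$ |
| Gap law (2.7) | order $n^{-1/2}$, minimax |

The independent-blocks technique [17] used in [3] leaves at most about $n^{\gamma/(\gamma+1)}$ effective observations, which suggests the error $n^{-\gamma/(2(\gamma+1))}$. For $p=2$ this is the minimax order, and the algorithm with $G\equiv1$ misses it. For $p>2$ the minimax order is faster.

The rescaling itself cannot be dropped, even for i.i.d. samples (compare [5]). Let $e_0,e_1,\dots$ be orthonormal, draw the atoms uniformly from $(e_0+e_j)/\sqrt2$, $1\le j\le10n$, and let $f$ be their mean. Without rescaling, the first atom receives a coefficient of at least $1/2$. With probability at least $9/10$ it is not drawn again by time $n$, and then the error at time $n$ exceeds $1/4$.

## 3. Estimates for the drift error and the sample error

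**Proposition 5.** *Under (1.1) and (1.4), with $C_1=C_0(1+C_K)$,*

$$\mathcal P_{k,l}(t)\le C_1\alpha^kt^{-2},\qquad 0<t\le1.\tag{3.1}$$

*Proof.* Put $g(x)=\min\{1,(|\langle v_k,\varphi_x\rangle|/t-1)_+\}$. This function lies between the indicators of $A_k(2t)$ and $A_k(t)$. Since $\|v_k\|\le1$, condition (1.1) gives $|g|_{C^s}\le C_K/t$. We apply (1.4) with the index $j=\tau_{k+l}\ge k$ and obtain

$$\mathcal P_{k,l}(t)\le\int_Xg\,d\rho_X-\int_Xg\,d\rho_X^{(j)}\le C_0\alpha^k(1+C_K/t)\le C_1\alpha^kt^{-2}.\qquad\square$$

Let $\mathbf G=(G_1,G_2,\dots)$ denote the whole sequence of gaps.

**Proposition 6.** *We have*

$$\mathbb E\big[\mathcal S_{k,l}(t)\mid\mathbf G\big]\le\beta(\tau_{k+l}-\tau_k).\tag{3.2}$$

*Proof.* Conditioning on $\mathbf G$ does not change the law of the sample. It makes $i=\tau_k$ and $j=\tau_{k+l}$ deterministic, and $A_k(t)$ is then determined by $x_1,\dots,x_i$. Conditioning further on $\sigma_1^i$, we bound the left side of (3.2) by

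$$\mathbb E\sup_A\big|\rho_X^{(j)}(A)-P(x_j\in A\mid\sigma_1^i)\big|\le\beta(j-i),$$

where $A$ ranges over the Borel subsets of $X$. $\square$

## 4. Estimates for the iteration error

The residual can move only by losing norm. The next lemma quantifies this for an arbitrary sequence of atoms.

**Lemma 4.1.** *The iterates (1.2) satisfy*

$$R_{k-1}^2-R_k^2=\lambda_k^2+\|f_k-\hat f_k\|^2,\tag{4.1}$$

$$\langle r_k,\varphi_{k+l}\rangle^2\le2l\,(R_k^2-R_{k+l}^2),\qquad l\ge1.\tag{4.2}$$

*Proof.* The vector $f-\hat f_k=r_{k-1}-\lambda_k\varphi_k$ is orthogonal to $\varphi_k$, and $r_k$ is orthogonal to $f_k-\hat f_k$. Two applications of Pythagoras' theorem give (4.1).

Put $\Delta_k=R_{k-1}^2-R_k^2$. By (4.1),

$$\|r_k-r_{k-1}\|\le|\lambda_k|+\|f_k-\hat f_k\|\le\sqrt{2\Delta_k}.$$

Consequently

$$|\langle r_k,\varphi_{k+l}\rangle|\le|\lambda_{k+l}|+\|r_k-r_{k+l-1}\|\le\sum_{i=k+1}^{k+l}\sqrt{2\Delta_i},$$

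and the Cauchy–Schwarz inequality gives (4.2). $\square$

We measure progress by the nonnegative, nonincreasing sequence $\Psi_k=\log(1+R_k^2/\delta^2)$.

**Proposition 7.** *We have*

$$\mathcal I_{k,l}(t)\le4l\,(\Psi_k-\Psi_{k+l})\,t^{-2}.\tag{4.3}$$

*Proof.* If $R_k\le\delta$, then $A_k(t)$ is empty. Otherwise (4.2) and the inequality $1-1/u\le\log u$ give

$$\langle v_k,\varphi_{k+l}\rangle^2\le4l\,\frac{R_k^2-R_{k+l}^2}{R_k^2+\delta^2}\le4l\,(\Psi_k-\Psi_{k+l}).$$

Since $\mathcal I_{k,l}(t)\le t^{-2}\langle v_k,\varphi_{k+l}\rangle^2$, the claim follows. $\square$

There are two ways to reach a point $l$ time units ahead: by $l$ steps, or by one long gap. They produce the two entries in the definition of $\Lambda$.

**Proposition 8.** *Assume (1.1) and (1.4), and put $C_2=C_1/(1-\alpha)$. For every $m\ge1$,*

$$\frac1m\sum_{k=m}^{2m-1}\mathbb E\int_X|\langle v_k,\varphi_x\rangle|^q\,d\rho_X(x)\le2^q\,\omega\Big(\frac{4\mathbb E\Psi_m+C_2}{m}\Big)^q.\tag{4.4}$$

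*Proof.* Put $\Phi_k(t)=\mathbb E\rho_X(A_k(2t))$ and $\bar\Phi(t)=m^{-1}\sum_{k=m}^{2m-1}\Phi_k(t)$. Fix $l\ge1$.

First take expectations in (2.3). We have $\tau_{k+l}-\tau_k\ge l$, and $\beta$ is nonincreasing. Propositions 5–7 therefore give

$$\Phi_k(t)\le\beta(l)+t^{-2}\big[C_1\alpha^k+4l\,\mathbb E(\Psi_k-\Psi_{k+l})\big].$$

Since $\sum_{k\ge m}(\Psi_k-\Psi_{k+l})\le l\Psi_m$, it follows that

$$\bar\Phi(t)\le\beta(l)+\frac{C_2+4l^2\,\mathbb E\Psi_m}{mt^2}.\tag{4.5}$$

Next suppose that $P(G\ge l)>0$. Write (2.3) with one step in place of $l$ steps, multiply it by $\mathbf 1\{G_k\ge l\}$, and take expectations. The vector $v_k$ depends only on the sample and on $G_1,\dots,G_{k-1}$, so it is independent of $G_k$. Hence

$$P(G\ge l)\,\Phi_k(t)\le P(G\ge l)\big[\beta(l)+C_1\alpha^kt^{-2}\big]+4t^{-2}\,\mathbb E(\Psi_k-\Psi_{k+1}).$$

Averaging over $k$ gives (4.5) with $1/P(G\ge l)$ in place of $l^2$.

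Put $u=(4\mathbb E\Psi_m+C_2)/m$. As $\Lambda(l)\ge1$ and $\bar\Phi\le1$, the two bounds show that $\bar\Phi(t)\le W(u/t^2)$. The left side of (4.4) equals $2^q\int_0^{1/2}q\,t^{q-1}\bar\Phi(t)\,dt$, which proves the proposition. $\square$

## 5. Estimates from below

In all examples, $X$ is a finite set of unit vectors with the norm distance, $\varphi_x=x$, and the sample is stationary. Thus (1.1) and (1.4) hold. The examples depend on $n$.

We first show that slowly turning atoms make almost no progress, in spite of the rescaling.

**Lemma 5.1.** *Let $f,\varphi_0,\dots,\varphi_m$ be unit vectors with $\langle f,\varphi_k\rangle=1/8$ for all $k$. Start (1.2) from a vector $f_0$ whose residual $r_0=f-f_0$ has norm $1/2$ and is orthogonal to both $f_0$ and $\varphi_0$. Then*

$$R_m^2\ge\frac14-5\sum_{k=1}^m\|\varphi_k-\varphi_{k-1}\|^2.\tag{5.1}$$

*Proof.* Lemma 4.1 applies to this starting point as well. For $k\ge1$ we have $\|f-\hat f_k\|\le R_{k-1}\le1/2$, so $\|\hat f_k\|\ge1/2$. Also $\|f_{k-1}\|\le1$. The orthogonality relations $f-\hat f_k\perp\varphi_k$ and $r_{k-1}\perp f_{k-1}$ give

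$$(s_k-1)\|\hat f_k\|^2=\langle f-\hat f_k,\hat f_k\rangle=-\lambda_k\langle\varphi_k,f_{k-1}\rangle.$$

Hence $|s_k-1|\le4|\lambda_k|$ and $\|f_k-\hat f_k\|\le2|\lambda_k|$. Since $\langle\hat f_k,\varphi_k\rangle=\langle f,\varphi_k\rangle=1/8$,

$$|\langle r_k,\varphi_k\rangle|=|1-s_k|/8\le|\lambda_k|/2.$$

The bound $|\langle r_k,\varphi_k\rangle|\le|\lambda_k|/2$ also holds for $k=0$ if we put $\lambda_0=0$. Therefore

$$|\lambda_k|\le\tfrac12|\lambda_{k-1}|+\tfrac12\|\varphi_k-\varphi_{k-1}\|.$$

The triangle inequality in $\ell^2$ yields $\sum\lambda_k^2\le\sum\|\varphi_k-\varphi_{k-1}\|^2$. By (4.1), $R_m^2\ge1/4-5\sum\lambda_k^2$. $\square$

We now construct a process with rare excursions of length $L\ge3$. Put

$$c_0=\min\{10^{-6},\,2^{-\gamma-2}\beta_0\},\qquad \mu=c_0L^{-\gamma}.$$

Let $\xi_i$, $i\in\mathbb Z$, be independent Bernoulli variables with parameter $\mu/L$. Call $i$ a *start* if $\xi_i=1$ and $\xi_{i-1}=\dots=\xi_{i-L}=0$. Distinct starts are more than $L$ apart. Put $J_i=j$ if $i-j+1$ is a start for some $j\in\{1,\dots,L\}$, and $J_i=0$ otherwise. After each start, $J$ runs through $1,\dots,L$ and returns to $0$. Finally, let $\zeta_i\in\{0,1\}$ be independent fair coins, independent of $(\xi_i)$.

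**Lemma 5.2.** *The sequence $(J_i,\zeta_i)$ is stationary and satisfies (1.3). Moreover, $P(J_i=j)=\mu_1/L$ for $1\le j\le L$, where $\mu/2\le\mu_1\le\mu$.*

*Proof.* The last claim holds with $\mu_1=\mu(1-\mu/L)^L$. The variable $J_i$ is a fixed function of $\xi_{i-2L+1},\dots,\xi_i$. This gives stationarity, and it shows that $\beta(l)=0$ for $l\ge2L$.

For smaller $l$, recompute the sequence after time $i$ with $(\xi_{i'})_{i'\le i}$ replaced by an independent copy. The new future has the law of the original future and is independent of the past. The two futures agree unless one of at most $4L$ Bernoulli variables equals $1$. Hence $\beta(l)\le4\mu\le\beta_0l^{-\gamma}$ for $l<2L$. $\square$

**Proposition 9.** *Let the integers $m\ge2$ and $L\ge3$ satisfy*

$$m\,\mathbb E\min\{G/L,1\}^2\le L^\gamma.\tag{5.2}$$

*Then some problem in $\mathscr P$ with $\mathcal H=\mathbb R^4$ has $\mathbb E\|f-f_m\|\ge c\,L^{-\gamma/q}$, where $c$ depends only on $\beta_0$ and $\gamma$.*

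*Proof.* *The example.* Let $e_1,\dots,e_4$ be the standard basis. For $0\le j\le L$ put

$$\psi_j=\frac{\sqrt{63}}8\Big(\cos\frac{2\pi j}L\,e_1+\sin\frac{2\pi j}L\,e_2\Big)+\frac18e_3.$$

These are unit vectors with $\psi_0=\psi_L$, and the mean of $\psi_1,\dots,\psi_L$ is $e_3/8$. Choose a unit vector $w\in\operatorname{span}\{e_1,e_2\}$ with $\langle w,e_1\rangle=-1/\sqrt{189}$, and put

$$r_*=\tfrac14e_3+\tfrac{\sqrt3}4w,\qquad g_*=e_3-r_*.$$

Then $\|r_*\|=1/2$, $r_*\perp g_*$ and $r_*\perp\psi_0$. For a small $\eta>0$, to be chosen below, define

$$\chi_0=\frac{e_4+\eta g_*}{\|e_4+\eta g_*\|},\qquad \chi_1=e_4.$$

Let $x_i=\psi_{J_i}$ if $J_i\ge1$, and $x_i=\chi_{\zeta_i}$ if $J_i=0$. This sample satisfies (1.3) by Lemma 5.2.

Take the density $a=\mu_1^{-1/p}$ on $\{\psi_1,\dots,\psi_L\}$ and $a=0$ elsewhere. It has $L^p$ norm $1$ and represents the target $\mu_1^{1/q}e_3/8$. The iteration is homogeneous in the target. It therefore suffices to show, for $f=e_3$, that $R_m\ge1/3$ with probability at least $1/8$.

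*The first two steps.* Let $\mathcal E$ be the event that $x_{\tau_1}=\chi_0$ and $x_{\tau_2}=\chi_1$. Its probability is at least $(1-2\mu)/4\ge3/16$. On $\mathcal E$, the vector $f_1$ is a nonzero multiple of $e_4+\eta g_*$. The second step removes its $e_4$ component, so $\hat f_2$ is a nonzero multiple of $g_*$. Hence $f_2=g_*$ and $r_2=r_*$, for every $\eta>0$.

*The remaining steps.* On $\mathcal E$ we have $\|\hat f_k\|\ge1/2$ for $k\ge3$. Fix the labels $(J_{\tau_k},\zeta_{\tau_k})_{3\le k\le m}$, and run steps $3,\dots,m$ from $f_2=g_*$. The resulting $R_m$ is a continuous function of $\eta\ge0$. There are finitely many label sequences, so we can fix $\eta>0$ such that $R_m$ always differs by at most $1/50$ from its value at $\eta=0$.

At $\eta=0$ the iterates stay in $\operatorname{span}\{e_1,e_2,e_3\}$, and steps with $J_{\tau_k}=0$ change nothing. Put

$$V=\sum_{k=3}^m\|\psi_{J_{\tau_k}}-\psi_{J_{\tau_{k-1}}}\|^2.$$

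List $\psi_0$ and then the atoms of the steps with $J_{\tau_k}\ge1$, in order. If two neighbours $\psi,\psi'$ in this list are separated by steps with $J_{\tau_k}=0$, we use

$$\|\psi-\psi'\|^2\le2\|\psi-\psi_0\|^2+2\|\psi_0-\psi'\|^2.$$

It follows that the squared distances between neighbours in the list sum to at most $2V$. Lemma 5.1 gives $R_m^2\ge1/4-10V$ at $\eta=0$. For the chosen $\eta$ we conclude that

$$R_m\ge\frac1{\sqrt8}-\frac1{50}\ge\frac13\qquad\text{on }\mathcal E\cap\{V\le1/80\}.$$

*The size of $V$.* The vector $\psi_{J_i}$ moves by at most $2\pi/L$ in one time unit. Thus $\|\psi_{J_{i+l}}-\psi_{J_i}\|\le2\pi\min\{l/L,1\}$. This distance vanishes unless $J_i\neq0$ or $J_{i+l}\ne0$, an event of probability at most $2\mu$. Conditioning on the gaps and using (5.2), we get

$$\mathbb EV\le8\pi^2\mu\,m\,\mathbb E\min\{G/L,1\}^2\le80c_0.$$

Hence $P(V>1/80)\le6400c_0<1/16$, and $P(\mathcal E\cap\{V\le1/80\})\ge1/8$. $\square$

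The last proposition bounds the error of every estimator.

**Proposition 10.** *(i) An estimator that uses at most $m$ sample points, at times independent of the sample, has worst-case expected error at least $1/(2\sqrt m)$ on $\mathscr P$.*

*(ii) $\mathcal R_n^*\ge c\,n^{-\gamma/(q(\gamma+1))}$.*

*Proof.* (i) Let the sample be i.i.d. and uniform on $2m$ orthonormal vectors $e_j$. Take $f=(2m)^{-1}\sum_j\pm e_j$ with independent fair signs, so that $\|f\|_{\mathcal H_p}\le1$. At least $m$ of the vectors are not observed. Reversing their signs preserves the joint law of the target and the data, and moves $f$ by at least $m^{-1/2}$. The triangle inequality gives the bound on average over the signs, and hence for some choice of signs.

(ii) Take $L=\lceil n^{1/(\gamma+1)}\rceil+2$. Put $x_i=e_2$ if $J_i\ge1$, and $x_i=e_1$ otherwise. The two targets $\pm\mu_1^{1/q}e_2$ lie in the unit ball of $\mathcal H_p$. They produce the same data when $J_1=\dots=J_n=0$, which has probability at least $1-(n+L)\mu/L\ge1-2c_0$. For one of them, the expected error is therefore at least $(1-2c_0)\mu_1^{1/q}$. $\square$

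## 6. Proofs of main results

*Proof of Theorem 1.* The function $\omega$ is positive and nondecreasing on $(0,\infty)$, and $\omega(1)=1$. The substitution $t=\sqrt\kappa\,t'$ in (2.4) shows that

$$\omega(\kappa u)\le\sqrt\kappa\,\omega(u),\qquad \kappa\ge1.\tag{6.1}$$

Put $B=\|h\|_{\mathcal H_p}$, $\epsilon_k=\omega(1/k)$ and $Z_k=(R_k-\|f-h\|)_+$. The sequence $Z_k$ is nonincreasing and $Z_0\le\|h\|\le B$, so we may assume $B>0$. Choose $A\ge1$, depending only on $C_2$, such that

$$1+2\sqrt{1+2C_2+16\log(2+\sqrt2A)}\le A.\tag{6.2}$$

We claim that $\mathbb EZ_m\le AB\epsilon_m$ whenever $m$ is a power of two. This is clear for $m=1$. Suppose that it holds for $m$, and take $\delta=\|f-h\|+B\epsilon_{2m}$. Since $R_m\le\|f-h\|+Z_m$,

$$\Psi_m\le2\log(1+R_m/\delta)\le2\log\Big(2+\frac{Z_m}{B\epsilon_{2m}}\Big).$$

Jensen's inequality and (6.1) give $\mathbb E\Psi_m\le2\log(2+\sqrt2A)$.

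Now average (2.2) over $m\le k<2m$ and use $Z_{2m}\le Z_k$. By Jensen's inequality, Proposition 8 and (6.1),

$$\mathbb EZ_{2m}\le B\epsilon_{2m}+2B\,\omega\Big(\frac{8\mathbb E\Psi_m+2C_2}{2m}\Big)\le B\epsilon_{2m}\Big(1+2\sqrt{1+2C_2+8\mathbb E\Psi_m}\Big).$$

By (6.2), the right side is at most $AB\epsilon_{2m}$. This proves the claim. Monotonicity and (6.1) then give

$$\mathbb EZ_k\le\sqrt2AB\epsilon_k\le\sqrt2AB\sqrt{n/k}\;\epsilon_n,\qquad 1\le k\le n.$$

It remains to pass from steps to time. We have $N(i)\le i$, and $N(i)=k$ for exactly $G_k$ values of $i$. Hence

$$nZ_{N(n)}\le\sum_{i=1}^nZ_{N(i)}\le\sum_{k=1}^nG_kZ_k.$$

Since $G_k$ and $Z_k$ are independent, $\mathbb EZ_{N(n)}\le2\sqrt2A\,(\mathbb EG)B\epsilon_n$. This proves (2.5). $\square$

*Proof of Theorem 2.* In both cases $\Lambda(l)\le Cl^b$. For $0<w\le1$, the choice $l=\lceil w^{-1/(\gamma+b)}\rceil$ gives $W(w)\le Cw^{\gamma/(\gamma+b)}$. Splitting the integral (2.4) at $t=n^{-1/2}$, we obtain

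$$\omega(1/n)^q\le n^{-q/2}+Cn^{-\gamma/(\gamma+b)}\int_{n^{-1/2}}^1t^{\,q-1-2\gamma/(\gamma+b)}\,dt.\tag{6.3}$$

The right side is at most $Cn^{-q\theta(b)}$ if $q\ne2\gamma/(\gamma+b)$, and at most $Cn^{-q/2}\log(en)$ otherwise. Theorem 1 with $h=f$ gives the upper bounds.

For the lower bound, we have $\mathbb E\min\{G/L,1\}^2\le CL^{-b}$ in both cases. In case (ii) this follows from $\mathbb E\min\{G,L\}^2\le2\sum_{l\le L}l\,P(G\ge l)$. Thus (5.2) holds with $m=n+1$ and some $L\le Cn^{1/(\gamma+b)}$. Since $N(n)\le n$, we have $\|f-F_n\|\ge\|f-f_{n+1}\|$. Proposition 9 gives

$$\mathcal R_n(G)\ge c\,n^{-\gamma/(q(\gamma+b))}.$$

Proposition 10(i) gives $\mathcal R_n(G)\ge n^{-1/2}/2$, which completes the proof. $\square$

*Proof of Theorem 3.* The lower bound follows from the two parts of Proposition 10. For the law (2.7),

$$\mathbb EG^\varepsilon\le1+\varepsilon\int_1^\infty\frac{du}{u\log^2(eu)}=1+\varepsilon,\qquad \Lambda(l)\le\varepsilon^{-1}l\log^2(el).$$

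(i) Choose $b>1$ so close to $1$ that $q<2\gamma/(\gamma+b)$. Then $\Lambda(l)\le Cl^b$, and (6.3) gives $\omega(1/n)\le Cn^{-1/2}$.

(ii) For $1/n\le w\le1$, the integer $l=\lceil w^{-1/(\gamma+1)}\rceil$ is at most $n$. Hence $W(w)\le C\log^2(en)\,w^{\gamma/(\gamma+1)}$. So (6.3) holds with $b=1$ and an extra factor $\log^2(en)$, and

$$\omega(1/n)^q\le Cn^{-q\theta(1)}\log^3(en).$$

(iii) Choose $0<\nu<1$ with $q>2\gamma/(\gamma+1-\nu)$, and put $L=\lceil n^{1/(\gamma+1)}\rceil$. Define $G$ by

$$P(G\ge l)=l^{-1}(l/L)^\nu\quad(2\le l\le L),\qquad P(G>L)=0.$$

Then $\mathbb EG\le1+1/\nu$, and $\Lambda(l)\le L^\nu l^{1-\nu}$ for $1\le l\le L$.

For $0<t\le1$ put $u=t^{2/(\gamma+1-\nu)}$. If $Lu\ge1$, the choice $l=\lceil Lu\rceil\le L$ gives

$$W\Big(\frac1{nt^2}\Big)\le\frac{2L}n\,u^{-\gamma}+\beta_0(Lu)^{-\gamma}\le C(Lu)^{-\gamma}.$$

If $Lu<1$, the final bound holds because $W\le1$. Therefore

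$$\omega(1/n)^q\le CL^{-\gamma}\int_0^1t^{\,q-1-2\gamma/(\gamma+1-\nu)}\,dt\le Cn^{-\gamma/(\gamma+1)}.$$

In each of the three cases, Theorem 1 with $h=f$ gives the stated bound. $\square$

*Proof of Theorem 4.* Every $T\ge n$ gives the same output at time $n$, so let $T\le n$. The algorithm makes at most $m=\lceil n/T\rceil+1\le3n/T$ steps by time $n$. Condition (5.2) holds as soon as $L^{\gamma+2}\ge3nT$. Put $\theta=\gamma/(q(\gamma+2))$. Propositions 9 and 10(i) give

$$\mathcal R_n(G\equiv T)\ge c\max\big\{(nT)^{-\theta},\ (T/n)^{1/2}\big\}.$$

The maximum is at least the geometric mean with weights $1/(1+2\theta)$ and $2\theta/(1+2\theta)$. This mean does not depend on $T$, and it equals $n^{-2\theta/(1+2\theta)}=n^{-\theta'}$.

Finally, $\theta'<1/2$ is equivalent to $q>2\gamma/(\gamma+2)$, and $\theta'<\gamma/(q(\gamma+1))$ is equivalent to $q<2$. Hence $\theta'<\theta(1)$. $\square$
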